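# Distribution-free sketching of low-rank matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Srinivasa, Lee, Junge and Romberg introduced the mixed-norm as a convex surrogate for rank, designed for independent Gaussian sketches of individual columns. We ask how much of that observation model the norm needs, and find that it needs very little. Take $n$ independent rank-one measurements $b^\top Xs$ of a $d_1\times d_2$ matrix, where $b$ has bounded covariance, $s$ lies in any known compact set, and the two may be arbitrarily dependent. Mixed-norm least squares then has clipped prediction risk $O(\sqrt{r(d_1+d_2)/n})$, uniformly over a convex relaxation of the rank-$r$ matrices. The bound has no logarithmic factor and is minimax optimal over these designs. It follows from a new inequality for sums of random rank-one matrices with only two moments. Under fourth moments we give a one-pass algorithm with a faster rate, which determines the minimax rate of the original Gaussian problem at every noise level.

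## 1 Introduction

Many acquisition systems see a matrix $X_0\in\mathbb R^{d_1\times d_2}$ only through bilinear readings. They combine its columns using a *selector* $s$ and compress the result using a *sketch* $b$, which gives

$$y_k=\langle A_k,X_0\rangle+z_k,\qquad A_k=b_ks_k^\top,\qquad k=1,\dots,n. \tag{1}$$

In the *column model*, each standard basis vector $e_i$ is the selector exactly $L$ times, so $n=Ld_2$. With Gaussian $b_k$, this is the decentralized sketching problem of Srinivasa, Lee, Junge and Romberg [1].

Other instances of (1) are less regular. A network may add columns together before they are sketched, and may lose packets. In matrix completion both vectors are sparse, and the row index may depend on the column index. With side information, both are arbitrary feature vectors.

The analysis in [1] rests on Gaussian chaos and on an entropy estimate for $\ell_\infty\otimes\ell_2$, and the mixed-norm is presented there as tailored to that setting. We ask: *for which rank-one designs does the mixed-norm estimator work?* The answer is that it works for all designs with two moments.

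Throughout, $\mathcal S\subset\mathbb R^{d_2}$ is a compact spanning set, $d=d_1+d_2$, and the triples $(b_k,s_k,z_k)$ are independent, with

$$s_k\in\mathcal S,\qquad \frac1n\sum_k\mathbb E\,b_kb_k^\top\preceq I,\qquad \mathbb E[z_k\mid b_k,s_k]=0,\qquad \mathbb E[z_k^2\mid b_k,s_k]\le\sigma^2. \tag{2}$$

The second condition is a normalization, obtained by whitening the sketches. Nothing else is assumed about the joint law of $b_k$ and $s_k$. Our $\sigma$ corresponds to $\sigma\sqrt L$ in [1]. The letters $c,C$ denote numerical constants.

### 1.1 Mixed-norm-based recovery for a general design

Define

$$\|X\|_{\mathcal S}=\max_{s\in\mathcal S}\|Xs\|_2,\qquad \|X\|_{\rm mixed}=\inf_{UV^\top=X}\|U\|_F\,\|V^\top\|_{\mathcal S}. \tag{3}$$

For $\mathcal S=\{e_1,\dots,e_{d_2}\}$ these are the two norms of [1]. Their interlacing property carries over, as shown in the supplementary material.

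**Lemma 1** *If $\operatorname{rank}X\le r$, then $\|X\|_{\mathcal S}\le\|X\|_{\rm mixed}\le\sqrt r\,\|X\|_{\mathcal S}$.*

Fix $\alpha>0$ and an integer $r\ge1$, and put $R=\alpha\sqrt r$. The convex set

$$\kappa(\alpha,R)=\{X:\|X\|_{\mathcal S}\le\alpha,\ \|X\|_{\rm mixed}\le R\}$$

contains every rank-$r$ matrix with $\|X\|_{\mathcal S}\le\alpha$. We keep the estimator of [1]:

$$\widehat X\in\operatorname*{argmin}_{X\in\kappa(\alpha,R)}\sum_k\big(y_k-\langle A_k,X\rangle\big)^2. \tag{4}$$

We measure error by the clipped prediction risk

$$\rho(M)=\frac1n\sum_k\mathbb E\min\{\langle A_k,M\rangle^2,\alpha^2\},$$

where the expectation is over a fresh copy of the design. Some clipping is unavoidable, because (2) allows isotropic sketches that vanish with probability $1-n^{-2}$.

### 1.2 Main results

**Theorem 1** *Assume (2).*

*(a) The estimate (4) satisfies*

$$\mathbb E\sup_{X_0\in\kappa(\alpha,R)}\rho(\widehat X-X_0)\le48\,(\alpha+\sigma)R\sqrt{\frac dn}. \tag{5}$$

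*(b) If the $z_k$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the design, the supremum in (5) is at most $500(\alpha+\sigma)R\sqrt{d/n}$ with probability at least $1-6\cdot2^{-rd}$.*

*(c) Consider the column model with $L\le d_1$, $r\le\min(d_1,d_2)$ and noise as in (b). There is a law of i.i.d. sketches satisfying (2) under which every estimator $\widetilde X$ has*

$$\sup_{X_0\in\kappa(\alpha,R)}\mathbb E\,\rho(\widetilde X-X_0)\ge c\min\Big\{\alpha^2,\ (\alpha+\sigma)R\sqrt{d/n}\Big\}.$$

We note three consequences.

- In the column model, suppose that $\mathbb P(|\langle b_k,x\rangle|\ge\beta\|x\|_2)\ge\beta>0$ for all $x$ and $k$. The columns of $M=\widehat X-X_0$ have norm at most $2\alpha$, so $\|M\|_F^2/d_2\le4\beta^{-3}\rho(M)$. Part (b) therefore contains the main theorem of [1] with its factor $\log^3d$ removed. It remains uniform, with exponentially small failure probability, even for heavy-tailed sketches.

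- Let $(b,s)$ have any law on a product $\mathcal B\times\mathcal S$ of finite feature sets. Let $X_0$ have rank $r$, with $|b^\top X_0s|\le\alpha$ on that product. After whitening $b$, we have $X_0\in\kappa(\alpha,R)$. For $\sigma\le\alpha$, a semidefinite program thus reaches risk $\epsilon\alpha^2$ from $O(r(d_1+d_2)/\epsilon^2)$ samples, whatever the features and the sampling law.

- The bound of [1] does not improve once $\sigma$ falls below $\alpha$. By part (c), this is unavoidable under (2).

The proof rests on the following inequality, in which $\|\cdot\|_\circ$ is the dual of the mixed-norm and $\|\cdot\|$ is the spectral norm.

**Theorem 2** *Let $(w_k,s_k)\in\mathbb R^{d_1}\times\mathcal S$ be independent, with $\mathbb E\|w_k\|_2^2<\infty$ and $\mathbb E\,w_ks_k^\top=0$. Then*

$$\mathbb E\Big\|\sum_kw_ks_k^\top\Big\|_\circ\le6\sqrt d\,\Big\|\sum_k\mathbb E\,w_kw_k^\top\Big\|^{1/2}. \tag{6}$$

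The right-hand side does not involve $\mathcal S$ or the size of the largest summand.

Two more moments give a faster rate at low noise.

**Theorem 3** *(a) Assume (2), $\mathbb E[b_kb_k^\top\mid s_k]=I$, and $\mathbb E[\langle b_k,x\rangle^4\mid s_k]\le K\|x\|_2^4$ for all $x$. For each $X_0\in\kappa(\alpha,R)$, the iterates of Algorithm 1 in Section 3 satisfy*

$$\frac1n\sum_k\mathbb E\|(\widehat X_k-X_0)s_k\|_2^2\le8\sigma R\sqrt{\frac dn}+16KR^2\,\frac dn. \tag{7}$$

*(b) Consider the column model with i.i.d. $\mathcal N(0,I)$ sketches, noise as in Theorem 1(b), $L\le d_1/2$ and $r\le\min(d_1,d_2)$. For every $\sigma\ge0$, up to numerical constants,*

$$\inf_{\widetilde X}\sup_{X_0\in\kappa(\alpha,R)}\frac{\mathbb E\|\widetilde X-X_0\|_F^2}{d_2}\asymp\min\Big\{\alpha^2,\ \sigma R\sqrt{\frac dn}+\frac{R^2d}n\Big\}. \tag{8}$$

The minimax rate conjectured in [1] is $\sigma R\sqrt{d/n}$. By (8), it is correct, up to the trivial cap $\alpha^2$, when $\sigma\ge R\sqrt{d/n}$. Below that noise level the second term takes over.

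For matrices of exactly low rank, adding a penalty on the nuclear norm $\|\cdot\|_*$ gives the rate $rd/n$.

**Theorem 4** *Assume (2), $\mathbb E[b_kb_k^\top\mid s_k]=I$ and $\frac1n\sum_k\mathbb E\,s_ks_k^\top=I$. Let $X_0$ have rank at most $r$ and $\|X_0\|_{\mathcal S}\le\alpha$, and suppose that $\mathbb E[y_k^4\langle b_k,x\rangle^4\mid s_k]\le\nu^4\|x\|_2^4$ for all $x$. Put $Y=\frac1n\sum_ky_kA_k$, $\lambda=600\nu\sqrt{d/n}$, and*

$$\widetilde X=\operatorname*{argmin}_{\|X\|_{\rm mixed}\le R}\ \|X-Y\|_F^2+\lambda\|X\|_*.$$

*Then $\|\widetilde X-X_0\|_F^2\le C(\nu^2+\alpha^2)\,rd/n$ with probability at least $0.9$.*

The condition on the selectors is again a normalization, since (1) and (3) are invariant under $(s,X)\mapsto(Hs,XH^{-1})$ for invertible $H$. For Gaussian sketches and noise independent of the selectors, one can take $\nu=C(\alpha+\sigma)$. The bound involves no logarithm, no condition number, and no bound on the leverage of the selectors.

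### 1.3 Related work

The closest work is the sequel [2] to [1]. For Gaussian column sketches it reduces the logarithmic factor and proves a lower bound that matches up to logarithms at high noise. It leaves a gap at low noise, which (8) closes. Nonconvex methods recover exactly low-rank, incoherent matrices from noiseless Gaussian sketches to any accuracy [3]. By (8), this is impossible on the larger set $\kappa(\alpha,R)$. The constraints in (3) also appear in Maurer's analysis of multi-task learning with bounded inputs [4].

For entry sampling, the max-norm gives logarithm-free bounds through Grothendieck's inequality [5, 6]. For arbitrary sampling laws, Foygel et al. [7] smooth the weighted nuclear norm, and Ledent et al. [8] adjust it to handle side information. Both obtain sample sizes of order $rd$ up to logarithmic factors. Theorem 1 allows unbounded sketches and general features, and loses no logarithm.

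Our method comes from online learning. Christiano [9] used a log-determinant regularizer to remove a logarithm from regret bounds for matrix prediction, and Liu et al. [10] extended this to side information. Their strong concavity estimates need both factors of a measurement to be uniformly bounded on the feasible set. The new ingredient here is Lemma 3, which bounds only one factor and charges the other through a quadratic form. This is why two moments suffice.

Several other ideas are borrowed. One step of Lemma 3 is the Gaussian case of Talagrand's transport inequality [11]. Deriving moment inequalities from regret bounds is developed in [12]. The self-bounding step in Section 3 follows [13]. The estimator in Theorem 4 is that of [14] with a mixed-norm constraint.

## 2 Properties of the mixed-norm on rank-one sums

In the column model, the little Grothendieck inequality makes the mixed-norm equivalent to a projective tensor norm, so it suffices to test against rank-one matrices. This fails for general $\mathcal S$. On the Euclidean sphere, for example, the mixed-norm is the Frobenius norm and the projective norm is the nuclear norm. We work instead with the semidefinite description from [1]. Let

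$$\mathcal W=\left\{W=\begin{bmatrix}P&G\\G^\top&Q\end{bmatrix}\succeq0:\ \operatorname{tr}P\le1,\ \ s^\top Qs\le1\text{ for all }s\in\mathcal S\right\}.$$

**Lemma 2** *The set $\mathcal W$ is compact and convex, and contains a positive definite matrix. Its blocks $G$ form the unit ball of the mixed-norm.*

For finite $\mathcal S$, (4) is therefore a semidefinite program of size polynomial in $n$, $d$ and $|\mathcal S|$.

Let $\mathcal K\subseteq\mathcal W$ be compact, convex and invariant under $G\mapsto-G$, and let it contain a positive definite matrix. We take $\mathcal K=\mathcal W$ except in the proof of Theorem 4. Define the potential

$$F(M)=\max_{W\in\mathcal K}\big\{2\langle M,G\rangle+\log\det W\big\}.$$

By strict concavity, the maximizer $W(M)$ is unique. It is positive definite. The next lemma is deterministic and is proved in Section 4.3.

**Lemma 3** *Let $w_k\in\mathbb R^{d_1}$, $s_k\in\mathcal S$ and $M_k=\sum_{j\le k}w_js_j^\top$. Let $P_k,G_k,Q_k$ be the blocks of $W(M_{k-1})$, and put $u_k=w_k^\top P_kw_k$ and $v_k=s_k^\top Q_ks_k$. Then*

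$$\max_{W\in\mathcal K}\langle M_n,G\rangle\le d\log2+\sum_{k=1}^n\Big(2w_k^\top G_ks_k+\min\{4u_k,\ 8u_kv_k+64u_k^2v_k\}\Big). \tag{9}$$

A variant of Le Cam's Poissonization argument reduces independent sums to i.i.d. sums.

**Lemma 4** *Let $Z_1,\dots,Z_n$ be independent mean-zero random matrices. Let $Z_1',\dots,Z_n'$ be i.i.d., with law equal to the average of the laws of the $Z_k$. For every norm $N$, we have $\mathbb EN(\sum Z_k)\le1.6\,\mathbb EN(\sum Z_k')$.*

**Proof of Theorem 2.** Put $\Lambda=\|\sum_k\mathbb Ew_kw_k^\top\|$, and first suppose that the pairs are i.i.d. Apply (9) to the vectors $\eta w_k$, where $\eta>0$. The blocks $G_k,P_k$ are independent of the $k$th pair. Hence the linear terms have mean zero, and $\mathbb E\,w_k^\top P_kw_k\le\Lambda/n$ because $\operatorname{tr}P_k\le1$. Thus

$$\eta\,\mathbb E\Big\|\sum_kw_ks_k^\top\Big\|_\circ\le d\log2+4\eta^2\Lambda.$$

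Optimizing over $\eta$ gives (6) with constant $4\sqrt{\log2}$. Averaging the laws leaves $\Lambda$ unchanged, so Lemma 4 gives the general case with constant $6.4\sqrt{\log2}<6$. ∎

The maximum over selectors in (3) cannot be relaxed to any finite moment. For an i.i.d. design and $2\le q<\infty$, let

$$\|X\|_{(q)}=\inf_{UV^\top=X}\|U\|_F\,\big(\mathbb E\|V^\top s\|_2^q\big)^{1/q}.$$

The case $q=2$ is the weighted nuclear norm. The following statement extends Example 1 of [7] to every $q$.

**Proposition 1** *Use $\|\cdot\|_{(q)}$ in place of the mixed-norm in (4), with $R=\alpha$. There are noiseless designs satisfying (2), with $d/n\to0$, for which some minimizer at $X_0=0$ has $\mathbb E\rho(\widehat X)\ge\frac18\alpha^2(d/n)^{q/(2q+2)}$.*

This exceeds the bound (5) by a power of $n/d$.

## 3 One-pass algorithm for mixed-norm-based recovery

The potential also yields an estimator that reads each measurement once. It is an instance of follow-the-regularized-leader. Each step solves a convex determinant maximization problem, which we assume is solved exactly.

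---

**Algorithm 1** One-pass mixed-norm estimator

**Initialize:** $M_0=0$ and $\eta=\big(8KR+2\sigma\sqrt{n/d}\big)^{-1}$

**for** $k=1,\dots,n$ **do**

1. Set $\widehat X_k=2R\,G_k$, where $G_k$ is the off-diagonal block of $W(M_{k-1})$.
2. Read $(A_k,y_k)$ and set $\xi_k=y_k-\langle A_k,\widehat X_k\rangle$.
3. Set $M_k=M_{k-1}+\eta\,\xi_kA_k$.

**end for**

---

**Proof of Theorem 3(a).** Apply (9) with $w_k=\eta\xi_kb_k$. By Lemma 2, its left-hand side is at least $\langle M_n,X_0\rangle/R$. Writing $m_k=(X_0-\widehat X_k)s_k$ and multiplying by $R/\eta$, we get

$$\sum_k\xi_k\langle b_k,m_k\rangle\le\frac{Rd}\eta+4R\eta\sum_k\xi_k^2\,b_k^\top P_kb_k.$$

Here $\xi_k=\langle b_k,m_k\rangle+z_k$, and $m_k,P_k$ are determined by $s_k$ and the earlier measurements. The left-hand side therefore has mean $\mathcal E=\sum_k\mathbb E\|m_k\|_2^2$, which is finite. Diagonalizing $P_k$ and applying Cauchy–Schwarz gives

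$$\mathbb E\,\xi_k^2\,b_k^\top P_kb_k\le K\,\mathbb E\|m_k\|_2^2+\sigma^2.$$

Hence $\mathcal E\le Rd/\eta+4R\eta(K\mathcal E+n\sigma^2)$. Our choice of $\eta$ gives $4R\eta K\le1/2$ and $4R\eta n\sigma^2\le2\sigma R\sqrt{nd}$. So $\mathcal E/2\le8KR^2d+4\sigma R\sqrt{nd}$, which is (7). ∎

In the column model, estimate column $i$ by the average of $\widehat X_ke_i$ over the $L$ steps with $s_k=e_i$. By convexity, the expected squared Frobenius error divided by $d_2$ is at most the left-hand side of (7). Gaussian sketches have $K=3$, and the zero estimator has error at most $\alpha^2$. This proves the upper bound in (8).

## 4 Proof of the recovery guarantee

We prove parts (a) and (b) of Theorem 1. The remaining proofs are in the supplementary material. We use symmetrization, contraction, the bounded differences inequality and Gaussian concentration in their standard forms [15].

Let $B=\{M:\|M\|_{\rm mixed}\le2R\}$ and $\phi(x)=\min\{x^2,\alpha^2\}$. Define

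$$T_1=\sup_{M\in B}\Big(n\rho(M)-\sum_k\phi(\langle A_k,M\rangle)\Big),\qquad T_2=\sup_{M\in B}\sum_k\Big(4z_k\langle A_k,M\rangle-\langle A_k,M\rangle^2\Big).$$

The error $M=\widehat X-X_0$ lies in $B$. Comparing the objective (4) at $\widehat X$ and at $X_0$ gives $\sum\langle A_k,M\rangle^2\le2\sum z_k\langle A_k,M\rangle$, and hence $\sum\langle A_k,M\rangle^2\le T_2$. Since $\phi(x)\le x^2$,

$$n\rho(\widehat X-X_0)\le T_1+T_2\qquad\text{for all }X_0\in\kappa(\alpha,R). \tag{10}$$

Put $t=rd=R^2d/\alpha^2$.

### 4.1 Lower bound on the quadratic form

The function $\phi$ is $2\alpha$-Lipschitz and vanishes at zero. Let $\varepsilon_k$ be independent random signs. Symmetrization, contraction and Theorem 2 give

$$\mathbb ET_1\le2\cdot2\alpha\cdot2R\ \mathbb E\Big\|\sum_k\varepsilon_kb_ks_k^\top\Big\|_\circ\le48\,\alpha R\sqrt{nd}.$$

Changing one measurement changes $T_1$ by at most $\alpha^2$. So, with probability at least $1-e^{-t}$,

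$$T_1\le\mathbb ET_1+\alpha^2\sqrt{nt/2}\le49\,\alpha R\sqrt{nd}. \tag{11}$$

### 4.2 Upper bound on the noise term

Dropping the negative terms and applying Theorem 2 with $w_k=z_kb_k$ gives

$$\mathbb ET_2\le8R\,\mathbb E\Big\|\sum_kz_kA_k\Big\|_\circ\le48\,\sigma R\sqrt{nd}.$$

Together with (10), this proves part (a).

For part (b), we first set aside a few measurements. For $I\subseteq[n]$, let $\gamma(I)=\mathbb E_z\|\sum_{k\in I}z_kA_k\|_\circ$. This function of $I$ is subadditive, and it is monotone by Jensen's inequality. By Theorem 2 and Markov's inequality, the set $\Omega$ of designs with $\gamma([n])\le12\sigma\sqrt{nd}$ has probability at least $1/2$.

Talagrand's inequality [16, Theorem 3.1.1] states that, for a product measure,

$$\mathbb P\Big(x:\ \min_{x',x''\in\Omega}\#\{k:x_k\notin\{x_k',x_k''\}\}\ge t\Big)\le2^{-t}\,\mathbb P(\Omega)^{-2}.$$

So, with probability at least $1-4\cdot2^{-t}$, there are two designs in $\Omega$ and a set $J$ with $|J|<t$ such that our design agrees with one of the two at each index outside $J$. Then $\gamma([n]\setminus J)\le24\sigma\sqrt{nd}$. The set $J$ does not depend on the noise. Using $4zf-f^2\le4z^2$ on $J$, we obtain

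$$\mathbb E_zT_2\le192\,\sigma R\sqrt{nd}+4\sigma^2t.$$

Fix such a design, and let $f=(\langle A_k,M\rangle)_k$ attain $T_2(z)$. Shrinking $M$ cannot increase the objective, so $4\langle z,f\rangle\ge2\|f\|_2^2$. Hence $\|f\|_2^2\le T_2(z)$, and

$$T_2(z)-T_2(z')\le4\|z-z'\|_2\sqrt{T_2(z)}.$$

Thus $\sqrt{T_2}$ is $4$-Lipschitz in $z$. By Gaussian concentration, with conditional probability at least $1-e^{-t}$,

$$T_2\le2\,\mathbb E_zT_2+64\sigma^2t\le384\,\sigma R\sqrt{nd}+72\,\sigma^2t. \tag{12}$$

If $\sigma R\sqrt{d/n}>\alpha^2$, part (b) is trivial because $\rho\le\alpha^2$. Otherwise $\sigma^2t\le\sigma R\sqrt{nd}$, and part (b) follows from (10)–(12). ∎

### 4.3 Potential estimate

We now prove Lemma 3. Fix $M$, $w\in\mathbb R^{d_1}$ and $s\in\mathcal S$. Let $W=W(M)$ have blocks $P,G,Q$, and put $u=w^\top Pw$ and $v=s^\top Qs$. Take any positive definite $W'\in\mathcal K$, with blocks $P',G',Q'$. Define

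$$T=(W^{-1/2}W'W^{-1/2})^{1/2},\qquad x=\|T-I\|,$$

and let $\tau_1,\dots,\tau_d$ be the eigenvalues of $T$.

First-order optimality of $W$ gives $2\langle M,G'-G\rangle+\operatorname{tr}(T^2-I)\le0$. Since $\log\tau\le\tau-1$,

$$2\langle M,G'\rangle+\log\det W'-F(M)\le-\sum_j(\tau_j^2-1-2\log\tau_j)\le-\sum_j(\tau_j-1)^2\le-x^2. \tag{13}$$

Set $\bar w=W^{1/2}\binom w0$ and $\bar s=W^{1/2}\binom0s$. Then $\|\bar w\|_2^2=u$ and $\|\bar s\|_2^2=v\le1$. Because $W'$ is feasible, we also have $\|T\bar s\|_2^2=s^\top Q's\le1$, however large $T$ is. We factor $T^2-I$ and place the factor $T+I$ on the selector:

$$w^\top(G'-G)s=\big\langle(T-I)\bar w,\ (T+I)\bar s\big\rangle\le x\sqrt u\,\big(\|T\bar s\|_2+\sqrt v\big). \tag{14}$$

Let

$$\Delta=2\langle M+ws^\top,G'\rangle+\log\det W'-F(M)-2w^\top Gs.$$

By (13) and (14), $\Delta\le4x\sqrt u-x^2\le4u$.

We also have $\|T\bar s\|_2\le(1+x)\sqrt v$. If $uv\le1/16$, this gives

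$$\Delta\le2x(2+x)\sqrt{uv}-x^2\le4x\sqrt{uv}-x^2/2\le8uv.$$

If $uv>1/16$, then $\Delta\le4u\le64u^2v$. Maximizing over $W'$ yields

$$F(M+ws^\top)\le F(M)+2w^\top Gs+\min\{4u,\ 8uv+64u^2v\}. \tag{15}$$

By uniqueness and the symmetry of $\mathcal K$, the off-diagonal block of $W(0)$ is zero. For an arbitrary $W\in\mathcal K$, the midpoint $\frac12(W+W(0))$ is feasible and dominates $\frac12W(0)$. Hence

$$F(M_n)\ge\langle M_n,G\rangle+F(0)-d\log2.$$

Summing (15) along $M_0,\dots,M_n$ proves (9). ∎

## 5 Discussion

The guarantee for the mixed-norm comes from the form of its two constraints. The Frobenius constraint is exactly what a covariance bound on the sketches can control. The maximum over selectors keeps the potential smooth under steps of any size. Gaussianity and the column structure play no role, and Proposition 1 shows that the maximum is needed. Since Theorem 2 bounds a Rademacher complexity, it also applies to any Lipschitz loss, including the logistic loss for one-bit observations.

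The results have limits. Theorems 3 and 4 concern a fixed matrix, whereas Theorem 1 is uniform. For infinite $\mathcal S$, efficient computation requires a separation oracle for $\mathcal W$. We have not optimized the constants or tested Algorithm 1 numerically.

## References

[1] R. S. Srinivasa, K. Lee, M. Junge, J. Romberg. Decentralized sketching of low-rank matrices. NeurIPS, 2019.

[2] K. Lee, R. S. Srinivasa, M. Junge, J. Romberg. Approximately low-rank recovery from noisy and local measurements by convex program. arXiv:2110.15205.

[3] N. Vaswani. Efficient federated low rank matrix recovery via alternating GD and minimization: a simple proof. arXiv:2306.17782.

[4] A. Maurer. Bounds for linear multi-task learning. JMLR, 2006.

[5] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.

[6] T. T. Cai, W.-X. Zhou. Matrix completion via max-norm constrained optimization. Electron. J. Stat., 2016.

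[7] R. Foygel, R. Salakhutdinov, O. Shamir, N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. NIPS, 2011.

[8] A. Ledent, R. Alves, Y. Lei, M. Kloft. Fine-grained generalization analysis of inductive matrix completion. NeurIPS, 2021.

[9] P. Christiano. Online local learning via semidefinite programming. STOC, 2014.

[10] Y. Liu, K. Moridomi, K. Hatano, E. Takimoto. A generalised log-determinant regularizer for online semi-definite programming and its applications. arXiv:2012.05632.

[11] M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.

[12] A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. COLT, 2017.

[13] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NIPS, 2010.

[14] V. Koltchinskii, K. Lounici, A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. Ann. Statist., 2011.

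[15] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[16] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS, 1995.

# Supplementary material

## 1 Proofs of Lemmas 1, 2 and 4

**Lemma 1.** If $X=UV^\top$, then $\|Xs\|_2\le\|U\|_F\|V^\top s\|_2$, which gives the first inequality. For the second, let the columns of $U$ be an orthonormal basis of the range of $X$, and put $V^\top=U^\top X$. Then $\|U\|_F\le\sqrt r$ and $\|V^\top s\|_2=\|Xs\|_2$. ∎

**Lemma 2.** The set $\mathcal W$ is closed and convex, and it is bounded because $\mathcal S$ spans $\mathbb R^{d_2}$. It contains a small multiple of $I$ because $\mathcal S$ is bounded. Its elements are exactly the matrices $\binom UV\binom UV^\top$ with $\|U\|_F\le1$ and $\|V^\top\|_{\mathcal S}\le1$. The last claim follows by rescaling the factors and using compactness. ∎

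**Lemma 4.** Generate $Z_j'$ by drawing a uniform index $I_j\in[n]$ and then a fresh copy of $Z_{I_j}$. Given the indices, the summands are independent and centered. By Jensen's inequality, keeping only the first occurrence of each index cannot increase the expected norm.

What remains is distributed as $\sum_k\mathbf 1\{k\in I\}Z_k$, where $I=\{I_1,\dots,I_n\}$ is independent of $(Z_k)$. A second use of Jensen's inequality replaces each indicator by its mean, which is $1-(1-1/n)^n\ge1-1/e>1/1.6$. ∎

## 2 Proof of Proposition 1

For $m\ge2$, take $d_1=m$, $d_2=m+1$, $\delta=m^{-q/(q+2)}$ and $n=\lfloor m^2/(2\delta)\rfloor$. Let $\mathcal S$ be the standard basis. With probability $\delta$, let $(b,s)=(\sqrt{m/\delta}\,e_j,e_i)$ with $(j,i)$ uniform in $[m]^2$. Otherwise let $(b,s)=(0,e_{m+1})$. Then $\mathbb Ebb^\top=I$.

Let $\widehat X$ equal $\alpha\sqrt{\delta/m}$ on the unobserved entries of $[m]^2$, and zero elsewhere. It fits the data exactly, and its columns have norm at most $\alpha\sqrt\delta$. Taking $U=I$ shows that

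$$\|\widehat X\|_{(q)}\le\sqrt m\,\delta^{1/q}\,\alpha\sqrt\delta=\alpha,$$

so $\widehat X$ is a minimizer. The expected fraction of unobserved entries is at least $1-n\delta/m^2\ge1/2$, so $\mathbb E\rho(\widehat X)\ge\delta\alpha^2/2$. Finally, $d/n\le12\delta/m=12\,\delta^{(2q+2)/q}$, which gives the claim. ∎

## 3 Lower bounds in Theorems 1(c) and 3(b)

Let $D=\max(d_1,d_2)\ge d/2$, and note that $n\le d_1d_2$.

**A family of sign matrices.** Fix $t$ with $\min\{1,rD/n\}\le t\le1$. Put $\ell=\lfloor r/t\rfloor$ and $\delta=t/16$. Then $r/(2t)\le\ell\le\min(d_1,d_2)$. We use the first $p$ rows and split the columns into $g$ groups.

- If $d_2\ge d_1$, take $p=\ell$ and $g=d_2$ singleton groups.
- If $d_1>d_2$, take $p=d_1$ and $g=\ell$ groups of at most $2d_2/\ell$ columns.

In both cases $pg=\ell D\ge rD/(2t)$, and each group receives at most $2n/g$ measurements.

Let $h=\alpha\sqrt{\delta/p}$. Assign an independent uniform sign to each pair consisting of a row $j\le p$ and a group. Let $X_0$ equal $h$ times that sign on the corresponding entries, and zero in the other rows. Its rank is at most $\ell$ and its columns have norm $\alpha\sqrt\delta$, so $X_0\in\kappa(\alpha,R)$ by Lemma 1.

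Suppose that the first $p$ coordinates of $b$ have second moment one. For $\sigma>0$, the Kullback–Leibler divergence between the laws of the data under two sign patterns differing in one place is at most

$$\frac{2n}g\cdot\frac{(2h)^2}{2\sigma^2}\le\frac{nt^2\alpha^2}{2rD\sigma^2}. \tag{16}$$

Whenever all such pairs of laws are within total variation distance $1/2$, the two-point testing bound gives, for every estimator,

$$\mathbb P\big(|(\widetilde X-X_0)_{ji}|\ge h\big)\ge1/4\qquad\text{for all }j\le p,\ i\le d_2. \tag{17}$$

**Theorem 1(c).** Take $t=\min\{1,\max(1,\sigma/\alpha)\sqrt{rD/n}\}$. With probability $\delta$, let $b=\sqrt{p/\delta}\,e_j$ with $j$ uniform in $[p]$. Otherwise let $b=0$. This law satisfies (2).

If $\sigma>\alpha$, then (16) is at most $1/2$, and Pinsker's inequality gives (17). If $\sigma\le\alpha$, the probability that any measurement involves a given sign is at most $2n\delta/(pg)\le nt^2/(4rD)\le1/4$, so (17) holds again.

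A nonzero measurement of an entry whose error is at least $h$ has clipped loss $\alpha^2$. Hence $\mathbb E\rho(\widetilde X-X_0)\ge\delta\alpha^2/4=t\alpha^2/64$, as required. ∎

**Theorem 3(b).** We first prove a bound that holds for every $\sigma$, using a different prior.

- If $d_2\ge d_1$, take $p=2L$ and singleton groups.
- If $d_1>d_2$, take $p=d_1$ and as few groups as possible with at most $\lfloor d_1/(2L)\rfloor$ columns each.

Let all columns of a group equal one vector, drawn uniformly from the sphere of radius $\tau$ in $\mathbb R^p\subseteq\mathbb R^{d_1}$, independently across groups. In both cases the rank is at most $1+4n/D$. So $X_0\in\kappa(\alpha,R)$ for

$$\tau^2=\min\Big\{\alpha^2,\frac{R^2}{1+4n/D}\Big\}\ge\frac{\alpha^2}5\min\Big\{1,\frac{rD}n\Big\}.$$

A group receives at most $p/2$ sketches, whose common kernel in $\mathbb R^p$ has dimension at least $p/2$. Negating the component of the group's vector in that kernel preserves both the prior and the data. That component therefore has posterior mean zero, and every estimator has expected squared error at least $\tau^2/2$ in each column.

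Now take $t=\min\{1,(\sigma/\alpha)\sqrt{rD/n}\}$. If $t<\min\{1,rD/n\}$, the bound just proved already gives the lower bound in (8). Otherwise the sign family is available, and (16) is at most $1/2$. Then (17) gives expected squared error at least $ph^2/4=t\alpha^2/64$ in each column. The larger of the two bounds is at least a constant multiple of the right-hand side of (8). ∎

## 4 Proof of Theorem 4

Put $\theta=d/n$ and $\mathcal K=\{W\in\mathcal W:\operatorname{tr}Q\le\theta\}$. The function $N(M)=\max_{W\in\mathcal K}\langle M,G\rangle$ is a norm. The hypotheses give $\mathbb EY=X_0$.

**A bound on $N(Y-X_0)$.** Symmetrize, apply Lemma 4, and then apply (9) to the i.i.d. resampled versions of the pairs $(w_k,s_k)=(\varepsilon_ky_kb_k/(4\nu),s_k)$. The linear terms have mean zero.

Condition on $s_k$ and the earlier pairs. Since $\operatorname{tr}P_k\le1$, the moment hypothesis and Minkowski's inequality bound the conditional means of $u_k$ and $u_k^2$ by $1/16$ and $1/256$. The resampled selectors are isotropic, so $\mathbb Ev_k=\mathbb E\operatorname{tr}Q_k\le\theta$. Each remainder in (9) thus has mean at most $3\theta/4$, and

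$$\mathbb EN(Y-X_0)\le2\cdot1.6\cdot\frac{4\nu}n\Big(d\log2+\frac{3d}4\Big)\le\frac{20\nu d}n.$$

By Markov's inequality, $N(Y-X_0)\le200\nu d/n$ with probability at least $0.9$. We work on this event.

**One factorization for two norms.** We claim that for all $M$ and $\Delta$,

$$\langle M,\Delta\rangle\le\sqrt2\,N(M)\max\big\{\|\Delta\|_{\rm mixed},\ \theta^{-1/2}\|\Delta\|_*\big\}. \tag{18}$$

Normalize the maximum to be one. By Lemma 2, $\Delta$ is the off-diagonal block of a matrix in $\mathcal W$, with diagonal blocks $P_1,Q_1$. By the singular value decomposition, it is also the off-diagonal block of a positive semidefinite matrix with diagonal blocks satisfying $\operatorname{tr}P_2\le1$ and $\operatorname{tr}Q_2\le\theta$.

Let $P=P_1+P_2$ and $Q=\Delta^\top P^\dagger\Delta$. Both block matrices remain positive semidefinite when their first block is increased to $P$. Taking Schur complements gives $Q\preceq Q_1$ and $Q\preceq Q_2$. So the matrix with blocks $P/2$, $\Delta/\sqrt2$, $Q$ lies in $\mathcal K$, which proves (18).

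**Conclusion.** By Lemma 1, $X_0$ is feasible. Put $\Delta=\widetilde X-X_0$, so that $\|\Delta\|_{\rm mixed}\le2R$. Optimality of $\widetilde X$ and (18) give

$$\begin{aligned}\|\Delta\|_F^2&\le2\langle Y-X_0,\Delta\rangle+\lambda\big(\|X_0\|_*-\|\widetilde X\|_*\big)\\&\le\frac{1200\,\nu Rd}n+\lambda\big(\|\Delta\|_*+\|X_0\|_*-\|X_0+\Delta\|_*\big).\end{aligned}$$

Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_2$ is the projection of $\Delta$ off both the column space and the row space of $X_0$. Then $\operatorname{rank}\Delta_1\le2r$ and $\|X_0+\Delta_2\|_*=\|X_0\|_*+\|\Delta_2\|_*$. The last bracket is therefore at most $2\|\Delta_1\|_*\le2\sqrt{2r}\,\|\Delta\|_F$. Solving the resulting quadratic inequality gives

$$\|\Delta\|_F^2\le\frac{2400\,\nu Rd}n+8r\lambda^2\le C(\nu^2+\alpha^2)\frac{rd}n.\qquad∎$$
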